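\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{assum}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{fed}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\B}{\mathcal B}
\newcommand{\Risk}{\mathcal E}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hG}{\widehat G}
\newcommand{\hJ}{\widehat J}
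\newcommand{\hz}{\hat z}
\newcommand{\estat}{\varepsilon_{\rm stat}}
\newcommand{\edep}{\varepsilon_{\rm depth}}
\newcommand{\ecom}{\varepsilon_{\rm comm}}

\title{Federated Affine Variational Inequalities in Finite Dimension:\\
Minimax Rates and a Square-Root Law for Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the dimension $n$ affects the complexity of stochastic affine
variational inequalities under intermittent communication, with $M$ devices,
$R$ rounds, and $K$ oracle calls per device and round. For quadratic saddle
problems on any product of compact convex sets, we give a method with feasible
queries that attains the statistical accuracy of all $N=MKR$ samples in
$O(\sqrt n\log^2n)$ rounds, provided $N\gtrsim n\log^2n$. This number does not
depend on the Lipschitz constant, the accuracy, or the number of devices. A
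lower bound for arbitrary randomized algorithms shows that the exponent $1/2$
is optimal. On products of balls we obtain the minimax weak gap up to
logarithms of $n$. In its communication term, the local budget $K$ is replaced
by $K+N/n$.

The lower bound rests on a depth estimate for parallel products with a Haar
unitary matrix, which remains valid until a constant fraction of the matrix has
been read. The estimate also shows that unconstrained Local Stochastic
Extragradient is minimax optimal in every dimension $n\ge128N$, whereas its
depth term can be removed when $n\le N/2$. For positive definite linear
systems, it shows that $o(n)$ products, however parallelized, do not improve
the Chebyshev convergence factor.
\end{abstract}

\section{Introduction}

Affine variational inequalities (VIs) describe bilinear games, quadratic
programs, and the primal--dual form of linear programs. The standard way to
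solve them from noisy operator values is the stochastic extragradient method
(SEG) \cite{Korpelevich,Nemirovski,JNT}. When these values are sampled on many
devices, synchronization becomes a separate cost. The intermittent-communication
(IC) model accounts for it by giving each of $M$ devices $K$ sequential oracle
calls in each of $R$ rounds \cite{WBSS}. With noise level $\sigma$ and a domain
of size $\Omega$, the statistical limit for $N=MKR$ samples is
$\sigma\Omega/\sqrt N$. A method that attains it has \emph{linear speedup}. The
basic question is how many rounds this takes.

Dvinskikh, Novoselov, and Gasnikov \cite{DNG} showed that constraints change
the answer. Without constraints, the average of local SEG trajectories is
itself an SEG trajectory. For an $L$-Lipschitz affine operator this gives the
rate $L\Omega^2/(KR)+\sigma\Omega/\sqrt N$ with a single aggregation. When
queries must be feasible, they proved a further lower bound that depends on $R$
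separately from $KR$. They gave no matching method for that case.

Their depth and communication lower bounds concern zero-respecting algorithms.
For affine operators this restriction excludes a natural strategy. An affine
map on $\R^n$ is determined by $n+1$ values, which the devices can collect
simultaneously. They may therefore try to estimate the matrix and replace
communication by computation. The known lower bound for all randomized
algorithms avoids this strategy by taking a dimension of order $M(KR)^2$, and
it treats the unconstrained problem \cite{NDDG}. We ask what happens in a given
dimension. Does the communication obstruction survive when the devices have many
more samples than there are coordinates?

It survives, and its size is $\sqrt n$ rounds. Feasible noisy queries yield an
estimate of the matrix whose error is about $\sqrt n$ times the statistical
limit. Used as a preconditioner, this estimate removes the excess at rate
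$1/R$. In the worst case no algorithm removes it substantially faster, unless
plain minibatching or local computation already does so.

\paragraph{Contributions.}
The paper has three main results.
\begin{enumerate}
\item For quadratic saddle problems on any product of compact convex sets,
$O(\sqrt n\log^2n)$ rounds with feasible queries give linear speedup
(Theorem~\ref{thm:upper}). The noise only needs bounded variance. It may be
heavy tailed, anisotropic, and query dependent.
\item On round sets, which include the product of balls used in \cite{DNG}, we
determine the minimax gap over all randomized algorithms
(Theorem~\ref{thm:minimax}). Up to logarithms of $n$, in the value and in the
threshold, it is
\[
\min\Big\{L\Omega^2,\frac{\sigma\Omega}{\sqrt N}\Big\}
+\frac{L\Omega^2}{KR}\,\mathbf 1\{N\le n\}
+\frac1R\min\Big\{L\Omega^2,\frac{\sigma\Omega}{\sqrt{K+N/n}}\Big\}.
\]
Thus, for $N\gtrsim n\log^2n$, linear speedup takes
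$\widetilde\Theta(\min\{\sqrt n,\,M,\,L\Omega\sqrt N/\sigma\})$ rounds.
\item We prove a depth lower bound for parallel matrix--vector products in a
dimension proportional to the total number of products
(Theorem~\ref{thm:depth}). This proportionality is what produces the exponent
$1/2$. It also locates, up to a constant, the dimension at which unconstrained
Local SEG becomes optimal (Theorem~\ref{thm:free}), and it gives the sharp
convergence factor for parallel linear solvers (Corollary~\ref{cor:cheb}).
\end{enumerate}

\paragraph{Related work and scope.}
One-shot averaging for quadratic minimization is analyzed in
\cite{WoodworthLocal}, the dimension-free IC complexity of smooth convex
minimization in \cite{WBSS}, and local methods for VIs in
\cite{WangKale,DNG,NDDG}. Our method belongs to the family of statistically
preconditioned schemes \cite{DANE,BSRG}, but its preconditioner is built from
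the pooled replies of all devices. Its two loops follow the relaxed proximal
scheme of Carmon et al.\ \cite{CJST}. Local solves with noisy Hessian products
appear in \cite{Bullins}. The query design is a volumetric spanner
\cite{HazanKarnin}, obtained by the determinant argument of \cite{BMV}. Our
auxiliary matrix estimator uses the trace method of Ahlswede and Winter
\cite{AW}. It needs a variance bound on one side only, whereas the estimator of
Minsker \cite{Minsker} uses both.

For sequential randomized linear solvers, Braverman et al.\ \cite{BHSW} proved
a lower bound that is nearly linear in the dimension. The optimal joint
dependence on conditioning and accuracy was obtained in large dimension by
Derezi\'nski et al.\ \cite{DEM}, building on \cite{Chewi}. Shamir
\cite{Shamir} obtained it in a dimension quadratic in the number of products;
see also \cite{CEMMU}. Dogariu \cite{Dogariu} studies depth--width tradeoffs
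for Gaussian sampling. Conditioning a Haar matrix on earlier products is the
hidden Haar method of \cite{DEM}. Oracles that reveal information rarely come
from \cite{ACDFSW,WBSS} and are used for affine VIs in \cite{DNG,NDDG}. The new
part of our lower bound is a logarithmic potential that charges for each batch
once, however wide the batch is.

All results concern oracle calls and rounds. Computation, memory, and message
length are unrestricted, as in \cite{WBSS,NDDG}, and our method stores an
$n\times n$ matrix. Under general noise, the $\sqrt n$ upper bound requires
saddle structure. For other monotone affine operators we prove it only under an
isotropic covariance bound (Remark~\ref{rem:iso}).

\paragraph{Organization.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} presents the
method and the constrained minimax rate. Section~\ref{sec:limits} states the
depth estimate and its consequences without constraints. The lower bounds are
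proved in Appendix~\ref{app:lower}, and the two estimates behind the upper
bound in Appendix~\ref{app:upper}.

\section{Problem setting}
\label{sec:setting}

This section specifies the algorithms, the oracle, and the two problem classes.

\paragraph{Notation.}
We write $\norm\cdot$ for Euclidean and operator norms, $\norm\cdot_F$ for the
Frobenius norm, and $\B(z,r)$ for a closed ball. The projection onto a convex
set $\Z$ is $\Pi_\Z$, and the orthogonal projection onto a subspace $V$ is
$P_V$. The letters $c,C$ denote positive absolute constants, and $\asymp$
denotes equality up to such constants. We set $\ell_n:=\log(\mathrm en)$.

\subsection{Intermittent communication}

An IC algorithm runs on $M$ devices for $R$ rounds, and each device calls a
common oracle at most $K$ times per round. A query is a measurable function of
a shared random seed, of all replies from completed rounds, and of the earlier
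replies to the same device in the current round. The output $\hz$ may depend on
the seed and on all replies. We impose no span or support condition, and we put
$N:=MKR$.

\subsection{Variational inequalities, oracle, and merit functions}

For a closed convex set $\Z\subseteq\R^n$, a solution of the VI is a point
$z^\star\in\Z$ with $\inner{G(z^\star)}{z-z^\star}\ge0$ for all $z\in\Z$. A
point with $G(z^\star)=0$ is called a root.

\begin{assum}[Monotone affine mean]
\label{as:affine}
The operator is $G(z)=Jz+q$, where $J$ is monotone, that is,
$J+J^\top\succeq0$.
\end{assum}

\begin{assum}[Stochastic oracle]
\label{as:oracle}
Given the history before a call at $z$, the reply $\hG(z)$ has mean $G(z)$ and
satisfies $\E\norm{\hG(z)-G(z)}^2\le\sigma^2$. Simultaneous replies are
conditionally independent.
\end{assum}

This is the oracle model of \cite{DNG}. If the calls are ordered by round, then
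by local step, and then by device, their errors form a martingale difference
sequence. We also use the two weak gaps of \cite{DNG},
\[
\Gap_\Z(x):=\sup_{u\in\Z}\inner{G(u)}{x-u},\qquad
\Gap_\Omega(x):=\sup_{u\in\B(z^\star,\Omega)}\inner{G(u)}{x-u}.
\]
The first is nonnegative on $\Z$. The second refers to a specified root and is
nonnegative everywhere.

\subsection{Problem classes}

\begin{fed}[Saddle instance]
\label{def:saddle}
Let $\Z=\mathcal X\times\mathcal Y\subset\R^{n_1}\times\R^{n_2}$, with
$n_1+n_2=n$, be a known compact convex set of diameter at most $\Omega$. Put
$\Sigma:=\operatorname{diag}(I_{n_1},-I_{n_2})$. A saddle instance on $\Z$
satisfies Assumptions~\ref{as:affine} and~\ref{as:oracle} with $\sigma>0$, and
its matrix $\Sigma J$ is symmetric. All queries and the output must lie in
$\Z$.
\end{fed}

These are the operators $(\nabla_x\Phi,-\nabla_y\Phi)$ of convex--concave
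quadratic functions $\Phi$. By passing to affine hulls, we may assume that $\Z$
has nonempty interior.

We call $\Z$ \emph{round} if $n_1=\lfloor n/2\rfloor$ and
$\B(0,\Omega/4)\subseteq\Z$. The product of two balls of radius
$\Omega/(2\sqrt2)$, used in \cite[Theorem~4.1]{DNG}, is an example. Let
$\Risk(\Z)$ be the minimax value of $\E\Gap_\Z(\hz)$ over IC algorithms and
over saddle instances with $\norm J\le L$ and a root in $\Z$.

In the unconstrained class, queries are arbitrary and $J$ is any monotone
matrix with $\norm J\le L$. There is a root with $\norm{z^\star}\le\Omega$, and
$\sigma\ge0$. We write $\Risk_n^{\rm free}$ for the minimax value of
$\E\Gap_\Omega(\hz)$. The rates are expressed through
\[
\estat:=\min\Big\{L\Omega^2,\frac{\sigma\Omega}{\sqrt N}\Big\},\qquad
\edep:=\frac{L\Omega^2}{KR},\qquad
\ecom:=\frac1R\min\Big\{L\Omega^2,\frac{\sigma\Omega}{\sqrt{K+N/n}}\Big\}.
\]

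\section{Main results for constrained affine VIs}
\label{sec:main}

We first describe the method, and then show that its rate is optimal up to
logarithms.

\subsection{Extragradient with an estimated matrix}

Suppose that a monotone approximation $\hJ$ of $J$ is known.
Algorithm~\ref{alg:model} treats $\hJ$ implicitly, which costs no oracle calls,
and treats $J-\hJ$ explicitly. If $\B(0,\rho)\subseteq\Z$, a device estimates
$(J-\hJ)s$ from two fresh feasible calls by
\begin{equation}
\label{eq:increment}
\hat h(s):=\frac{\norm s}{2\rho}\Big[\hG\Big(\frac{\rho s}{\norm s}\Big)
-\hG\Big(-\frac{\rho s}{\norm s}\Big)\Big]-\hJ s,\qquad \hat h(0):=0.
\end{equation}
This estimate is unbiased, with variance at most $\sigma^2\norm s^2/\rho^2$.

\begin{algorithm}[ht]
\caption{SEG with a matrix model ($3T$ rounds)}
\label{alg:model}
\begin{algorithmic}[1]
\Require $z_0\in\Z$, a monotone matrix $\hJ$, integers $T,k\ge1$, and $\mu>0$;
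put $\gamma=2/(\mu k)$
\For{$t=0,\dots,T-1$}
\State All devices query $z_t$ for one round; let $g_t$ be the mean reply
\State $\Psi(x):=g_t+(\hJ+\mu I)(x-z_t)$ and $x_0\gets z_t$
\For{$i=0,\dots,k-1$, on one device and within one round}
\State Solve $w_i=\Pi_\Z\big(x_i-\gamma[\Psi(w_i)+\hat h(x_i-z_t)]\big)$ for $w_i$
\State $x_{i+1}\gets\Pi_\Z\big(x_i-\gamma[\Psi(w_i)+\hat h(w_i-z_t)]\big)$
\EndFor
\State $y_t\gets k^{-1}\sum_iw_i$
\State All devices query $y_t$ for one round; let $g_t'$ be the mean reply
\State $z_{t+1}\gets\Pi_\Z\big(z_t-g_t'/(8\mu)\big)$
\EndFor
\State \Return $\hz=T^{-1}\sum_ty_t$
\end{algorithmic}
\end{algorithm}

The equation for $w_i$ is a VI with a known strongly monotone operator, so it
has a unique solution. For $k=1$ the point $y_t=w_0$ depends only on
$\hat h(0)=0$. In that case the inner loop needs no calls and no inscribed ball.

\begin{pro}[Gap for a given model]
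\label{prop:model}
Let $\Z$ be compact and convex with diameter at most $D$, and let
Assumptions~\ref{as:affine} and~\ref{as:oracle} hold with $\sigma>0$. Fix
$\Delta\ge0$ and put $v:=\sigma^2/(MK)$ and $\chi:=(\norm{J-\hJ}-\Delta)_+$.
Suppose that either
\begin{enumerate}
\item[\rm(a)] $k=1$ and $\nu:=0$, or
\item[\rm(b)] $\B(0,\rho)\subseteq\Z$, $4k\le K$, and $\nu:=\sigma/\rho$.
\end{enumerate}
Then Algorithm~\ref{alg:model} with $\mu=4\Delta/k+6\nu/\sqrt k+\sqrt{vT}/D$
satisfies
\[
\E\Gap_\Z(\hz)\le\frac{24D^2}T\Big(\frac\Delta k+\frac\nu{\sqrt k}\Big)
+7D\sqrt{\frac vT}+\chi D^2.
\]
\end{pro}

The same model is used in every round, so it must be accurate in operator norm.
Averaging the replies column by column is not enough. If the noise lies in a
single coordinate, the resulting error is of order $\sigma n/(\Omega\sqrt N)$.
The symmetry of $\Sigma J$ saves a factor of almost $\sqrt n$.

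\begin{pro}[Estimating the matrix]
\label{prop:learn}
There is an absolute constant $C_0\ge1$ with the following property. Consider a
saddle instance with $N\ge C_0n\ell_n^2$. There is a linear change of variables,
depending only on $\Z$ and $\Omega$, that preserves the gap, the saddle
structure, Assumptions~\ref{as:affine} and~\ref{as:oracle}, and every inclusion
$\B(0,\rho)\subseteq\Z$, and after which $\Z$ has diameter at most
$\sqrt3\,\Omega$. In the new variables, at most $N/7$ nonadaptive feasible calls
produce a monotone matrix $\hJ$ such that, for a known number $\Delta$,
\[
\Delta\le C\ell_n^2\,\frac\sigma\Omega\sqrt{\frac nN},\qquad
\E\big(\norm{J-\hJ}-\Delta\big)_+\le\frac{C\sigma}{\Omega\sqrt N}.
\]
\end{pro}

Both propositions are proved in Appendix~\ref{app:upper}.

\begin{teo}[Upper bound for every product set]
\label{thm:upper}
Let $\Z$ be as in Definition~\ref{def:saddle}, let $R\ge4$, and let
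$N\ge C_0n\ell_n^2$. There is an IC algorithm with feasible queries such that,
for every saddle instance on $\Z$,
\begin{equation}
\label{eq:upper}
\E\Gap_\Z(\hz)\le C\,\frac{\sigma\Omega}{\sqrt N}
\Big(1+\frac{\ell_n^2\sqrt n}R\Big).
\end{equation}
Neither a bound on $\norm J$ nor a root in $\Z$ is required.
\end{teo}

\begin{proof}
Let $T=\lfloor R/4\rfloor\ge R/7$. The first $T$ rounds contain at least $N/7$
calls, and we use them for Proposition~\ref{prop:learn}. Conditionally on these
rounds, apply Proposition~\ref{prop:model}(a) with $D=\sqrt3\,\Omega$ to the
next $3T$ rounds. Taking the expectation of $\chi$ gives \eqref{eq:upper}.
\end{proof}

In particular, the restriction to zero-respecting methods in
\cite[Theorem~4.1]{DNG} is essential in the dimension stated there. Take $K=1$,
$\sigma=L\Omega$, and a fixed $R\ge4$. That theorem gives a gap of order
$L\Omega^2/\log M$ for a bilinear game in dimension $O(\log M)$. On the same
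game, \eqref{eq:upper} is $L\Omega^2/\sqrt M$ up to logarithms.

\subsection{Matching lower bound and minimax rate}

\begin{teo}[Minimax rate on round sets]
\label{thm:minimax}
Let $\Z\subset\R^n$ be round and let $L,\Omega,\sigma>0$. For all integers
$M,K,R\ge1$,
\begin{equation}
\label{eq:mm-lower}
\Risk(\Z)\ge c\Big[\estat+\edep\,\mathbf 1\{N\le n/128\}
+\frac{\ecom}{\log(\mathrm e\min\{M,n\})}\Big].
\end{equation}
If $R\ge4$, then also
\begin{equation}
\label{eq:mm-upper}
\Risk(\Z)\le C\Big[\estat+\edep\,\mathbf 1\{N<C_0n\ell_n^2\}
+\ell_n^2\,\ecom\Big].
\end{equation}
\end{teo}

\begin{proof}[Proof of the upper bound]
Since there is a root in $\Z$, every feasible point has gap at most
$L\Omega^2$. We may therefore assume $\estat=\sigma\Omega/\sqrt N$. Take
$T=\lfloor R/4\rfloor$ and the better of the two cases of
Proposition~\ref{prop:model}, with $\rho=\Omega/4$ and $k=\lfloor K/4\rfloor$ in
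case~(b). For $K<4$ use case~(a). This gives
\begin{equation}
\label{eq:combined}
\E\Gap_\Z(\hz)\le C\estat+\frac{C\Omega^2}R
\min\Big\{\Delta,\ \frac\Delta K+\frac\sigma{\Omega\sqrt K}\Big\}.
\end{equation}
The bound holds for $\hJ=0$ with $\Delta=L$, and also for the model of
Proposition~\ref{prop:learn} when that is available.

If $N<C_0n\ell_n^2$, then $K+N/n\le CK\ell_n^2$. With $\hJ=0$, the last term of
\eqref{eq:combined} is at most $C(\edep+\ell_n\ecom)$. If $N\ge C_0n\ell_n^2$,
then $n\le N$, and the estimated model makes the minimum in \eqref{eq:combined}
at most
\[
C\ell_n^2\,\frac\sigma\Omega\min\Big\{\sqrt{\frac nN},\frac1{\sqrt K}\Big\}
\le\frac{C\ell_n^2\,\sigma}{\Omega\sqrt{K+N/n}}.
\]
The choice $\hJ=0$ makes it at most $L$. The better choice gives
\eqref{eq:mm-upper}.
\end{proof}

\noindent\textit{Proof sketch for the lower bound.}
The hard game has the coupling matrix $\kappa(I-\theta U)$, where $U$ is a Haar
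unitary matrix. A call reveals its products with $U$ only with probability $p$,
and the variance constraint allows $p=\kappa^2\Omega^2/\sigma^2$. If $Kp\le1$, a
round contains only logarithmically many informative calls in sequence. If
$Np\le n/128$, most of the matrix is never seen. Under both conditions,
Theorem~\ref{thm:depth} below gives a gap of order $\kappa\Omega^2/R$ up to a
logarithm. The largest admissible $\kappa$ yields $\ecom$. The complete proof is
in Appendix~\ref{app:lower}.

\medskip
For zero-respecting methods, the branch $\sigma\Omega/(R\sqrt K)$ of $\ecom$ can
be extracted from \cite[Theorem~4.1]{DNG} by decreasing $L$. The branch with
$N/n$ takes over when $n<MR$.

\begin{cor}[Rounds for linear speedup]
\label{cor:speedup}
Let $\Z$ be round, let $N\ge C_0n\ell_n^2$, and put
\[
R_\star:=\min\Big\{\sqrt n,\ M,\ \frac{L\Omega\sqrt N}\sigma\Big\}.
\]
If $R\ge\max\{4,\ell_n^4R_\star\}$, then $\Risk(\Z)\le C\sigma\Omega/\sqrt N$.
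Conversely, if $\Risk(\Z)\le A\sigma\Omega/\sqrt N$ for some $A\ge1$, then
$R\ge cR_\star/(A\ell_n)^2$.
\end{cor}

\begin{proof}
Both statements follow from Theorem~\ref{thm:minimax} and the identity
\[
\frac{\ecom}{\sigma\Omega/\sqrt N}
=\min\Big\{\frac{L\Omega\sqrt N}{\sigma R},\
\Big(\frac RM+\frac{R^2}n\Big)^{-1/2}\Big\}.\qedhere
\]
\end{proof}

Table~\ref{tab:summary} compares these bounds with earlier ones.

\begin{table}[t]
\centering\footnotesize
\caption{Expected weak-gap bounds. Absolute constants, logarithms, and the
statistical term are omitted.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.21\linewidth}
>{\raggedright\arraybackslash}p{0.43\linewidth}
>{\raggedright\arraybackslash}p{0.29\linewidth}@{}}
\toprule
\textbf{Result} & \textbf{Scope} & \textbf{Bound}\\
\midrule
\multicolumn{3}{@{}l}{\textbf{Upper bounds}}\\
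Minibatch SEG \cite{JNT} & feasible queries & $L\Omega^2/R$\\
Local SEG \cite{DNG} & unconstrained & $L\Omega^2/(KR)$\\
\textbf{Theorem~\ref{thm:upper}} & saddle; any product set; $N\gtrsim n\ell_n^2$
& $\sigma\Omega\sqrt{n/N}\,/R$\\
\textbf{Theorem~\ref{thm:minimax}} & saddle; round set; $N\gtrsim n\ell_n^2$
& $\ecom$\\
\midrule
\multicolumn{3}{@{}l}{\textbf{Lower bounds}}\\
\cite[Theorem~3.4]{DNG} & unconstrained; zero-respecting; $n\gtrsim KR$
& $L\Omega^2/(KR)$\\
\cite{NDDG} & unconstrained; all algorithms; $n\gtrsim M(KR)^2$
& $L\Omega^2/(KR)$\\
\textbf{Theorem~\ref{thm:free}} & unconstrained; all algorithms; $n\gtrsim MKR$
& $L\Omega^2/(KR)$\\
\cite[Theorem~4.1]{DNG} & feasible queries; zero-respecting
& $\min\{L\Omega^2/R,\ \sigma^2/(LKR)\}$\\
\textbf{Theorem~\ref{thm:minimax}} & feasible queries; all algorithms; every $n$
& $\ecom$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limits of parallel queries}
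\label{sec:limits}

This section states the estimate behind the lower bounds and applies it to two
unconstrained problems.

\subsection{A depth estimate in linear dimension}

Let $U$ be a Haar unitary matrix on $\Cx^d$, let $b$ be a fixed unit vector, and
let $0<\theta<1$. The task is to approximate $x_U:=(I-\theta U)^{-1}b$. A
\emph{batch strategy} requests forward products $Ux$ and adjoint products
$U^*x$. The queries of a batch may depend on the replies to earlier batches only.
At the end, the strategy knows $U$ on the complex span $V$ of its forward
queries and adjoint replies. Define the \emph{frontier vector}
\begin{equation}
\label{eq:frontier}
f:=P_{V^\perp}(I-\theta UP_V)^{-1}b.
\end{equation}
As the proof shows, $f$ is the part of the conditional mean of $x_U$ that lies
outside the known subspace.

\begin{teo}[Depth of batch strategies]
\label{thm:depth}
Suppose that a deterministic batch strategy makes at most $Q\le d-2$ products,
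and that at most $T$ of its batches contain a forward product. Then
\begin{equation}
\label{eq:depth}
\E\log\norm f\ge-\frac{Q+Td\log(1/\theta)}{d-Q-1}.
\end{equation}
Moreover, $\E\norm{x_U}^2=1/(1-\theta^2)$, and
\begin{align}
\E\norm{\hat x-x_U}^2&\ge\theta^2\,\E\norm f^2\;\E\norm{x_U}^2
&&\text{for every output }\hat x,\label{eq:error}\\
\norm{b-(I-\theta U)x}&\ge\sqrt{1-\theta^2}\,\norm f
&&\text{for every }x\in V.\label{eq:residual}
\end{align}
\end{teo}

\noindent\textit{Proof sketch.}
A forward product in a direction orthogonal to $f$ leaves $f$ unchanged. The
queries of a batch can be rotated so that all but one are of this kind. The
remaining product moves $f$ through a contraction $S$ determined by the known
part of $U$. Its input is a uniformly random direction, so the expected loss in
$\log\norm f$ is controlled by the normalized value of $\log|\det S|$. Finally,
$\log|\det S|$ is a submartingale that starts at $d\log\theta$.
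Appendix~\ref{app:depth} gives the complete proof.

\subsection{The dimension threshold without constraints}

\begin{teo}[Unconstrained minimax rate]
\label{thm:free}
Let $L,\Omega>0$, $\sigma\ge0$, and $M,K,R\ge1$. Then
\[
\Risk_n^{\rm free}\asymp\edep+\estat\quad\text{if }N\le n/128,
\qquad
\Risk_n^{\rm free}\asymp\estat\quad\text{if }N\ge2n.
\]
\end{teo}

\begin{proof}
The lower bounds are proved in Appendix~\ref{app:assembly}. The output $0$ has
gap at most $2L\Omega^2$. This settles the case $\estat=L\Omega^2$, and also the
first upper bound when $KR=1$. For $K\ge2$ that bound is the Local SEG rate
\cite[Corollary~3.2]{DNG}. For $K=1$ and $R\ge2$ it follows from
\cite[Proposition~B.1]{DNG} applied to minibatches.

Now let $N\ge2n$. Make one call at each point $se_i$, where $s=\Omega\sqrt{nN}$,
and let $\hat q$ be the mean of $N-n$ replies at the origin. The matrix with
columns $(\hG(se_i)-\hat q)/s$ has expected error at most $2\sigma\sqrt n/s$.
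Add the smallest nonnegative multiple of $I$ that makes it monotone, and call
the result $\hJ$. This at most doubles the error. Let $\hz$ be the least-norm
solution of the VI for $\hJ z+\hat q$ on $\B(0,2\Omega)$. For
$u\in\B(z^\star,\Omega)\subseteq\B(0,2\Omega)$,
\[
\inner{G(u)}{\hz-u}\le\inner{G(\hz)-\hJ\hz-\hat q}{\hz-u}
\le4\Omega\big(2\Omega\norm{J-\hJ}+\norm{q-\hat q}\big).
\]
The right-hand side has expectation at most $C\sigma\Omega/\sqrt N$.
\end{proof}

Distant queries make the noise in the matrix negligible. This is why $\ecom$
appears only when queries are confined to a bounded set.

\subsection{Parallel linear solvers}

\begin{cor}[Sharp convergence factor]
\label{cor:cheb}
Let $n$ be even, let $\varkappa>1$, and put
$\theta=(\sqrt\varkappa-1)/(\sqrt\varkappa+1)$. Consider a randomized algorithm
that receives $g\in\R^n$ and makes at most $Q_0$ products with a matrix $H$, in
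at most $T$ batches. Suppose that $\delta:=(4Q_0+4)/n\le1/2$. Then there are a
symmetric positive definite $H$ of condition number at most $\varkappa$ and a
vector $g\ne0$ such that
\[
\E\norm{\hat x-H^{-1}g}^2\ge\mathrm e^{-2}\,\theta^{\,2+2T/(1-\delta)}
\norm{H^{-1}g}^2.
\]
\end{cor}

\begin{proof}
Identify $\R^n$ with $\Cx^d$, $d=n/2$. Put $H=(I-\theta U)^*(I-\theta U)$ and
$g=(I-\theta U)^*b$. Then $H^{-1}g=x_U$, and the spectrum of $H$ lies in
$[(1-\theta)^2,(1+\theta)^2]$. The vector $g$ costs one adjoint product. Since
$H=(1+\theta^2)I-\theta U-\theta U^*$, a product with $H$ costs two products in
the same batch. For each fixed seed, \eqref{eq:depth} with $Q=2Q_0+1$ and
Jensen's inequality give $\E\norm f^2\ge\mathrm e^{-2}\theta^{2T/(1-\delta)}$.
By \eqref{eq:error}, the claim holds on average over $U$, and hence for some $U$.
\end{proof}

On the same spectral interval, Chebyshev iteration attains the factor
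$4\theta^{2T}$ with one product per batch. The exponent is therefore
asymptotically exact when $Q_0=o(n)$. On the other hand, $n$ products in a
single batch determine $H$.

\section{Conclusion}

For constrained quadratic saddle problems, the dimension caps the price of
locality. The devices can jointly estimate the matrix and use it as a
preconditioner, which acts like increasing the local budget from $K$ to $K+N/n$.
About $\sqrt n$ rounds then give linear speedup on every product set. On round
sets no randomized algorithm needs substantially fewer, unless $M$ or
$L\Omega\sqrt N/\sigma$ is smaller than $\sqrt n$. Without constraints, the
depth term of Local SEG is necessary until the number of calls is proportional
to the dimension, and it disappears afterwards.

Three questions remain. Our constrained bounds differ by a factor
$O(\log^3n)$, and they do not decide whether the depth term is present for
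$n/128<N<C_0n\ell_n^2$. The lower bound is proved for round sets, so particular
thin sets may have different rates. Finally, we do not know whether
$\widetilde O(\sqrt n)$ rounds suffice for monotone affine operators without
saddle structure under anisotropic noise.

\appendix

\section{Affine lower-bound constructions}
\label{app:lower}

This appendix proves Theorem~\ref{thm:depth}, transfers it to a bilinear game in
the IC model, and adds the statistical term.

\subsection{Proof of the depth estimate}
\label{app:depth}

\paragraph{Exposures.}
Suppose that $U$ is known on a subspace $V$. Put $F:=V^\perp$,
$F':=(UV)^\perp$, and $m:=\dim F$. We reveal $U$ one direction at a time. A
\emph{forward exposure} selects a unit vector $u\in F$ and reveals $w=Uu$. An
\emph{adjoint exposure} selects a unit vector $w\in F'$ and reveals $u=U^*w$.
The selection depends only on the history $\mathcal H$ of earlier exposures. In
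both cases $V$ becomes $V^+=V\oplus\Cx u$, and a superscript $+$ will mark
quantities after the exposure.

By unitary invariance and induction, the restriction of $U$ to $F$ is,
conditionally on $\mathcal H$, a Haar isometry onto $F'$. Hence $w$ is uniform
on the unit sphere of $F'$ in a forward exposure, and $u$ is uniform on the unit
sphere of $F$ in an adjoint exposure. Define
\[
\Gamma:=(I-\theta UP_V)^{-1},\qquad f:=P_F\Gamma b,\qquad
S:=\theta P_F\Gamma|_{F'}:F'\to F.
\]
These are $\mathcal H$-measurable. The map $S$ is a value of the characteristic
function of a partial isometry, in the sense of \cite{NagyFoias}; we derive the
properties that we need. Initially $f=b$ and $S=\theta I$. The number
$|\det S|$ is computed in orthonormal bases.

If $w\in F'$ and $x=\Gamma w$, then $x=w+\theta UP_Vx$ is an orthogonal sum. It
follows that $\norm{P_Fx}^2=\norm w^2-(1-\theta^2)\norm{P_Vx}^2$, and so
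$\norm S\le\theta$.

\begin{lem}[Meaning of the frontier]
\label{lem:frontier}
Inequality \eqref{eq:residual} holds, $\E[x_U\mid\mathcal H]=\Gamma b$, and
\begin{equation}
\label{eq:variance}
\E\big[\norm{x_U-\Gamma b}^2\mid\mathcal H\big]
=\frac{\theta^2\norm f^2}{1-\theta^2}.
\end{equation}
\end{lem}

\begin{proof}
Let $x\in V$, $r=b-(I-\theta U)x$, and $x'=\Gamma r$. Then $x'=\Gamma b-x$, so
$P_Fx'=f$. By the triangle and Cauchy--Schwarz inequalities,
\[
\norm r\ge\norm{x'}-\theta\norm{P_Vx'}\ge\sqrt{1-\theta^2}\,\norm{P_Fx'}.
\]
This is \eqref{eq:residual}.

Given $\mathcal H$, the matrix $U_\zeta:=UP_V+\zeta UP_F$ has the law of $U$ for
every $|\zeta|=1$. The vector $(I-\theta U_\zeta)^{-1}b$ is holomorphic in
$\zeta$ near the closed unit disc. Its mean over the circle is therefore its
value $\Gamma b$ at zero. This gives the conditional mean.

Put $\bar x=\Gamma b$. Taking squared norms in $x_U-b=\theta Ux_U$ and in
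$\bar x-b=\theta UP_V\bar x$ gives
\[
(1-\theta^2)\norm{x_U}^2=2\operatorname{Re}b^*x_U-1,\qquad
(1-\theta^2)\norm{\bar x}^2+\theta^2\norm f^2=2\operatorname{Re}b^*\bar x-1.
\]
Take the conditional expectation of the first identity and subtract the second
to obtain \eqref{eq:variance}.
\end{proof}

\begin{lem}[One exposure]
\label{lem:exposure}
Suppose that $m\ge3$, $f\ne0$, and $S$ is invertible. Conditionally on
$\mathcal H$, the following hold.
\begin{enumerate}
\item[\rm(i)] Every exposure satisfies $\E\log|\det S^+|\ge\log|\det S|$.
\item[\rm(ii)] A forward exposure with $u\perp f$ satisfies $f^+=f$.
\item[\rm(iii)] An adjoint exposure satisfies
$\E\log\norm{f^+}\ge\log\norm f-\frac1{m-1}$.
\item[\rm(iv)] A forward exposure satisfies
$\E\log\norm{f^+}\ge\log\norm f-\frac{1-\log|\det S|}{m-2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $a=u^*f$, $s=Sw$, and $\eta=u^*s$, so that $|\eta|\le\theta<1$. Since
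$UP_{V^+}=UP_V+wu^*$, the Sherman--Morrison formula gives
$\Gamma^+=\Gamma+\theta\Gamma wu^*\Gamma/(1-\eta)$. Consequently,
\begin{equation}
\label{eq:update}
f^+=(P_F-uu^*)\Big(f+\frac a{1-\eta}\,s\Big),\qquad
S^+=(P_F-uu^*)\Big(S+\frac{s\,u^*S}{1-\eta}\Big)\Big|_{F'\cap w^\perp}.
\end{equation}
This proves (ii). The update is linear in $f$, so we may assume $\norm f=1$.

We use Jensen's formula in the following form. If $\phi$ is holomorphic near the
closed unit disc and $\zeta$ is uniform on the unit circle, then
\begin{equation}
\label{eq:jensen}
\E\log|\phi(\zeta)|\ge\log|\phi(0)|.
\end{equation}
The law of a forward exposure is invariant under $w\mapsto\zeta w$. The law of
an adjoint exposure is invariant under $u\mapsto\bar\zeta u$. Both rotations
send $\eta$ to $\zeta\eta$.

(i) Choose orthonormal bases of $F'$ and $F$ that begin with $w$ and $u$. The
first entry of $S-uw^*$ is $\eta-1$, and by \eqref{eq:update} its Schur
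complement is $S^+$. With $\alpha:=\overline{w^*S^{-1}u}$, we get
\[
|\det S^+|=\frac{|\det(S-uw^*)|}{|1-\eta|}
=|\det S|\,\Big|\frac{1-\alpha}{1-\eta}\Big|.
\]
Both rotations send $\alpha$ to $\zeta\alpha$. Apply \eqref{eq:jensen} to
$(1-\zeta\alpha)/(1-\zeta\eta)$.

(iii) We have $\norm{f^+}\ge|f^*f^+|$, and \eqref{eq:update} gives
\[
f^*f^+=1-|a|^2+\frac a{1-\eta}\,(f^*s-\bar a\eta).
\]
The rotation of $u$ sends $a$ to $\zeta a$ and fixes $|a|$, $f^*s$, and
$\bar a\eta$. By \eqref{eq:jensen}, $\E\log\norm{f^+}\ge\E\log(1-|a|^2)$. The
variable $1-|a|^2$ has the distribution $\operatorname{Beta}(m-1,1)$, so this
expectation equals $-1/(m-1)$.

(iv) Write $f=au+f'$, and let $\Pi$ be the orthogonal projection onto
$F\cap\{u,f\}^\perp$. By \eqref{eq:update},
\[
f^+=\varphi f'+\frac a{1-\eta}\,\Pi s,\qquad
\varphi:=1+\frac{a\,(f')^*s}{\norm{f'}^2(1-\eta)},
\]
with $\varphi:=1$ if $f'=0$. The two summands are orthogonal, and
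$\norm{f'}^2+|a|^2=1$. Concavity of the logarithm gives
\[
\log\norm{f^+}^2\ge\norm{f'}^2\log|\varphi|^2
+|a|^2\log\frac{\norm{\Pi s}^2}{|1-\eta|^2}.
\]
Under the rotation of $w$, both $\varphi$ and $1/(1-\eta)$ become holomorphic
functions of $\zeta$ with value $1$ at zero. Since $\norm{\Pi s}\le1$,
\eqref{eq:jensen} yields $\E\log\norm{f^+}^2\ge\E\log\norm{\Pi Sw}^2$.

Let $1\ge\varsigma_1\ge\dots\ge\varsigma_m$ be the singular values of $S$. The
map $S-\Pi S$ has rank at most two, so the $j$th singular value of $\Pi S$ is at
least $\varsigma_{j+2}$. Let $\pi_j$ be the squared moduli of the coordinates of
$w$ in a right singular basis of $\Pi S$. The vector $(\pi_j)$ is uniform on the
simplex, and $\Lambda:=\sum_{j\le m-2}\pi_j$ has the distribution
$\operatorname{Beta}(m-2,2)$. Concavity and exchangeability give
\begin{align*}
\E\log\norm{\Pi Sw}^2
&\ge\E\log\Lambda+\sum_{j\le m-2}\E\Big[\frac{\pi_j}\Lambda\Big]
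\log\varsigma_{j+2}^2\\
&\ge-\frac1{m-1}-\frac1{m-2}+\frac{2\log|\det S|}{m-2}.
\end{align*}
Division by two proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
We answer each batch by exposures. First take its adjoint queries one at a time.
Project each onto the current $F'$ and, if the projection is nonzero, expose its
direction. Next project the span of the forward queries onto the current $F$.
Choose an orthonormal basis of this projection in which all vectors but the last
are orthogonal to $f$, and expose them in order. By
Lemma~\ref{lem:exposure}(ii), only the last of them can change $f$. Call that
exposure \emph{active}.

This procedure answers all queries and ends with the subspace $V$ of
\eqref{eq:frontier}. It makes at most $Q$ exposures, at most $T$ of which are
active. Before each of them, $m-2\ge d-Q-1\ge1$.

Let $f_j$ and $S_j$, $0\le j\le Q$, be the values after $j$ exposures, kept
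constant after termination. We have $|\det S_j|\le1$. Inequality
\eqref{eq:residual} with $x=0$ shows that $\norm{f_j}$ is bounded as well. By
induction, Lemma~\ref{lem:exposure} shows that both logarithms are integrable.
In particular, its hypotheses hold almost surely at every step.

By (i), $\log|\det S_j|$ is a nonpositive submartingale that starts at
$d\log\theta$. For $t\le T$, let $j_t$ be the number of exposures before the
$t$th active one, or $Q$ if there is none. The history determines whether the
next exposure is active, so $j_t$ is a bounded stopping time. Hence
$\E[-\log|\det S_{j_t}|]\le d\log(1/\theta)$. Summing (ii)--(iv), we obtain
\[
\E\log\norm{f_Q}\ge-\frac{Q+\sum_{t\le T}\E[-\log|\det S_{j_t}|]}{d-Q-1},
\]
which implies \eqref{eq:depth}.

With $V=\{0\}$, Lemma~\ref{lem:frontier} gives
$\E\norm{x_U}^2=1+\theta^2/(1-\theta^2)=1/(1-\theta^2)$. The output is
$\mathcal H$-measurable, so its conditional squared error is at least the
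variance in \eqref{eq:variance}. This proves \eqref{eq:error}.
\end{proof}

\subsection{A random bilinear game}

Let $d=\lfloor n/4\rfloor$. Identify $\Cx^d$ with the first $2d$ coordinates of
each of $\R^{\lfloor n/2\rfloor}$ and $\R^{\lceil n/2\rceil}$. The operators
below ignore the remaining coordinates and vanish in them. For $\kappa,\beta>0$,
set
\[
G_U(x,y):=\kappa\big((I-\theta U)^*y,\ \beta b-(I-\theta U)x\big).
\]
This is the saddle operator of
$\kappa\operatorname{Re}y^*((I-\theta U)x-\beta b)$. Its linear part is
skew-symmetric with norm at most $2\kappa$, and $z^\star=(\beta x_U,0)$ is a
root. At each call the oracle draws an independent coin
$\omega\sim\operatorname{Bernoulli}(p)$ and returns
\begin{equation}
\label{eq:oracle}
\hG_U(x,y):=\kappa(y,\ \beta b-x)+\frac\omega p\,\kappa\theta\,(-U^*y,\ Ux).
\end{equation}
It is unbiased, and its variance at $z$ is at most
$\kappa^2\norm z^2(1-p)/p$. Skew-symmetry gives
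$\inner{G_U(u)}{\hz-u}=-\inner{u-z^\star}{G_U(\hz)}$. Therefore
\begin{equation}
\label{eq:gap-residual}
\sup_{u\in\B(z^\star,\Omega/8)}\inner{G_U(u)}{\hz-u}
=\frac\Omega8\norm{G_U(\hz)}.
\end{equation}

\begin{lem}[Residual in the IC model]
\label{lem:game}
Let $n\ge38$ and $0<p\le1$ with $Np\le n/128$. Let $X_1,\dots,X_M$ be
independent $\operatorname{Binomial}(K,p)$ variables, and let
$h\ge\max\{1,R\,\E\max_iX_i\}$. Put $\theta=\mathrm e^{-1/(10h)}$ and
$\beta=\Omega\sqrt{1-\theta^2}/160$. For every IC algorithm there is a unitary
matrix $U$ such that $\norm{z^\star}\le\Omega/8$ and, with the oracle
\eqref{eq:oracle},
\[
\E\norm{G_U(\hz)}\ge\frac{c\,\kappa\Omega}h.
\]
\end{lem}

\begin{proof}
Let $U$ be Haar distributed, and draw all $N$ coins in advance. Call an oracle
call informative if its coin equals one. The other replies do not involve $U$.
Let $h_r$ be the largest number of informative calls on one device in round $r$.
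By Markov's inequality, with probability at least $1/2$ there are at most $4Np$
informative calls and $\sum_rh_r\le4h$. Fix coins with these properties, and fix
the seed of the algorithm. Both are independent of $U$.

Round $r$ can now be simulated by $h_r$ batches. The $j$th batch contains the
two products for the $j$th informative call of each device. This is a valid
batch because a query depends only on completed rounds and on the earlier
replies to the same device. Add a last forward product with the $x$-part
$\hat x$ of the output, so that $\hat x\in V$. The resulting strategy has
$T\le5h$ and $Q\le n/16+1$. For $n\ge38$ this gives $Q+1\le d/2$. By
\eqref{eq:depth}, $\E\log\norm f\ge-2$, and so $\E\norm f\ge\mathrm e^{-2}$.
Inequality \eqref{eq:error} with the output $0$ gives
$\E\norm f^2\le\theta^{-2}\le\mathrm e^{1/5}$.

Let $\mathcal G$ be the event $\{\norm{z^\star}\le\Omega/8\}$, which depends
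only on $U$. It is the event $\{(1-\theta^2)\norm{x_U}^2\le400\}$, so its
complement has probability at most $1/400$. By the Cauchy--Schwarz inequality,
\[
\E[\norm f\mathbf 1_{\mathcal G}]\ge\mathrm e^{-2}-\mathrm e^{1/10}/20\ge0.07.
\]
By \eqref{eq:residual} and $1-\theta^2\ge1/(6h)$,
\[
\norm{G_U(\hz)}\ge\kappa\beta\sqrt{1-\theta^2}\,\norm f
\ge\frac{\kappa\Omega}{960h}\norm f.
\]
Averaging over the coins and the seed gives
$\E[\norm{G_U(\hz)}\mathbf 1_{\mathcal G}]\ge c\kappa\Omega/h$. Some
$U\in\mathcal G$ therefore satisfies the claim.
\end{proof}

\subsection{Proof of the minimax lower bounds}
\label{app:assembly}

We prove \eqref{eq:mm-lower} and the lower bounds of Theorem~\ref{thm:free}. It
suffices to treat each term separately. All instances have
$\norm{z^\star}\le\Omega/8$. The ball $\B(z^\star,\Omega/8)$ then lies in every
round set and in $\B(z^\star,\Omega)$, so it may be used for both gaps.

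\paragraph{Statistical term.}
This is the usual two-point argument \cite{Tsybakov}. Assume $\sigma>0$, and let
$G_\pm(z)=a(z\mp\Omega e_1/8)$ with $a=\min\{L,\sigma/(\Omega\sqrt N)\}$. Add
independent $\mathcal N(0,\sigma^2)$ noise to the first coordinate. The relative
entropy between the two transcripts is at most
$N(a\Omega/4)^2/(2\sigma^2)\le1/32$, so their total variation distance is at
most $1/8$. For one of the signs, $\norm{\hz-z^\star}\ge\Omega/8$ with
probability at least $7/16$. On this event, take $u$ on the segment from
$z^\star$ to $\hz$ at distance $\Omega/16$ from $z^\star$. Then
$\inner{G_\pm(u)}{\hz-u}\ge a\Omega^2/256=\estat/256$.

\paragraph{Depth term.}
If $N\le n/128$, apply Lemma~\ref{lem:game} with $p=1$, $\kappa=L/2$, and
$h=KR$. The oracle is exact, so it is admissible in both classes. By
\eqref{eq:gap-residual}, the expected gap is at least $c\,\edep$.

\paragraph{Communication term.}
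If $n<38$, then $\ecom\le7\estat$ and there is nothing to prove. Otherwise set
\[
\kappa=\min\Big\{\frac L2,\ \frac\sigma{\Omega\sqrt{K+128N/n}}\Big\},\qquad
p=\frac{\kappa^2\Omega^2}{\sigma^2}.
\]
Feasible queries have norm at most $\Omega$, so \eqref{eq:oracle} has variance
at most $\sigma^2$. Also $Kp\le1$ and $Np\le n/128$, and hence
$MKp\le\min\{M,n\}$. We have
$\E\,\mathrm e^{X_i}\le\mathrm e^{(\mathrm e-1)Kp}\le1+5Kp$ and
$\mathrm e^{\max_iX_i}\le1+\sum_i(\mathrm e^{X_i}-1)$. Jensen's inequality gives
\[
\E\max_iX_i\le\log(1+5MKp)\le2\log(\mathrm e\min\{M,n\}).
\]
Apply Lemma~\ref{lem:game} with $h=2R\log(\mathrm e\min\{M,n\})$. Since
$\kappa\Omega^2/R\ge c\,\ecom$, identity \eqref{eq:gap-residual} gives the last
term of \eqref{eq:mm-lower}. \qed

\section{Matrix estimation and the extragradient estimate}
\label{app:upper}

\subsection{Estimating a symmetric matrix}

Oracle calls give noisy copies of a matrix that are accurate on every fixed
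vector, but may be inaccurate in operator norm. The next lemma locates the
unreliable rows of one copy by comparison with others. It then estimates those
rows again as columns.

\begin{lem}[One-sided variance suffices]
\label{lem:estimate}
Let $A\in\R^{n\times n}$ be symmetric, let $\tau>0$, and put
$\ell=\lceil4\ell_n\rceil$. Let $Y_{j,i}=A+\Xi_{j,i}$, $0\le j,i\le\ell$, be
observed in lexicographic order. Suppose that
$\E[\Xi_{j,i}^\top\Xi_{j,i}]\preceq\tau^2I$ conditionally on the earlier
observations. There is an estimator $\widehat A$ with
\[
\E\big(\norm{\widehat A-A}-16\ell\tau\big)_+\le\frac{\tau\sqrt\ell}n.
\]
\end{lem}

\begin{proof}
Put $t=4\tau\sqrt\ell$ and $P_0=I$. For $j<\ell$, consider the matrices
$(Y_{j,0}-Y_{j,i})P_j$, $1\le i\le\ell$. Let $P_{j+1}$ be the orthogonal
projection onto the span of all their left singular vectors with singular value
greater than $t$. Then
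\begin{equation}
\label{eq:deflate}
\norm{(I-P_{j+1})(\Xi_{j,0}-\Xi_{j,i})P_j}\le t\qquad(1\le i\le\ell).
\end{equation}
Given the observations before level $j$,
\[
\E\rank P_{j+1}\le\frac1{t^2}\sum_{i=1}^\ell
\E\norm{(\Xi_{j,0}-\Xi_{j,i})P_j}_F^2
\le\frac{4\ell\tau^2}{t^2}\rank P_j=\frac14\rank P_j.
\]
Thus $\E\rank P_j\le n4^{-j}$.

Define $\widehat A_\ell=Y_{\ell,0}P_\ell$, then
$\widehat A_j=(I-P_{j+1})Y_{j,0}P_j+\widehat A_{j+1}^\top P_j$ for $j<\ell$, and
return $\widehat A=\widehat A_0$. Put $D_j=\widehat A_j-AP_j$ and
$X_j=(I-P_{j+1})\Xi_{j,0}P_j$. By the symmetry of $A$,
$D_j=X_j+D_{j+1}^\top P_j$. Since $D_{j+1}=D_{j+1}P_{j+1}$, the two summands
have orthogonal ranges. Hence
\begin{equation}
\label{eq:sum-levels}
\norm{\widehat A-A}^2\le\sum_{j<\ell}\norm{X_j}^2+\norm{\Xi_{\ell,0}P_\ell}^2.
\end{equation}
Bounding the $j$th term by $\norm{\Xi_{j,0}P_j}_F^2$ gives
$\E\norm{\widehat A-A}^2\le\frac43n\tau^2$.

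Fix $j<\ell$. For $1\le i\le\ell$, let $\Pi_i$ be the projection onto the right
singular vectors of $\Xi_{j,i}P_j$ with singular value greater than $t$. By
\eqref{eq:deflate}, $\norm{X_j(I-\Pi_i)}\le2t$. Averaging gives
$\norm{X_j(I-\bar\Pi)}\le2t$, where $\bar\Pi=\ell^{-1}\sum_i\Pi_i$. Therefore
$\norm{X_j}\le4t$ whenever $\norm{\bar\Pi}\le1/2$.

Since $\Pi_i\preceq t^{-2}P_j\Xi_{j,i}^\top\Xi_{j,i}P_j$, its conditional mean is
at most $I/(16\ell)$. Also $\mathrm e^{2\Pi_i}=I+(\mathrm e^2-1)\Pi_i$. Apply
the Golden--Thompson inequality
$\tr\mathrm e^{B+B'}\le\tr(\mathrm e^B\mathrm e^{B'})$ for symmetric matrices
$\ell$ times, conditioning each time. We obtain
\[
\E\tr\mathrm e^{2\ell\bar\Pi}
\le n\Big(1+\frac{\mathrm e^2-1}{16\ell}\Big)^\ell\le2n.
\]
So $\norm{\bar\Pi}>1/2$ with probability at most $2n\mathrm e^{-\ell}$.

Outside an event of probability at most $3\ell n\mathrm e^{-\ell}$, we thus have
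$P_\ell=0$ and $\norm{X_j}\le4t$ for all $j<\ell$. Then \eqref{eq:sum-levels}
gives $\norm{\widehat A-A}\le16\ell\tau$. By the Cauchy--Schwarz inequality, the
exceptional event contributes at most
$2n\tau\sqrt\ell\,\mathrm e^{-\ell/2}\le\tau\sqrt\ell/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
\emph{Design.} Choose $2n_1$ vectors $a_i\in\mathcal X-\mathcal X$ that maximize
the determinant of $W_1=\sum_ia_ia_i^\top$. The numbers
$a_i^\top W_1^{-1}a_i$ sum to $n_1$, so one of them is at most $1/2$. Replacing
that $a_i$ by $a\in\mathcal X-\mathcal X$ multiplies the determinant by
\[
(1-a_i^\top W_1^{-1}a_i)(1+a^\top W_1^{-1}a)+(a_i^\top W_1^{-1}a)^2.
\]
Maximality forces $a^\top W_1^{-1}a\le1$. Do the same for $\mathcal Y$. We
obtain $2n$ vectors $a_i\in\Z-\Z$ for which $W_0=\sum_ia_ia_i^\top$ is block
diagonal and $a^\top W_0^{-1}a\le2$ on $\Z-\Z$.

\emph{Change of variables.} Put $H=I+\Omega^2W_0^{-1}$. Multiply points by
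$H^{1/2}$, and multiply operator values and replies by $H^{-1/2}$. This
preserves monotonicity and the gap. It preserves the saddle structure because
$H$ is block diagonal. Since $H\succeq I$, it also preserves the variance bound
and the inclusions $\B(0,\rho)\subseteq\Z$. The new squared diameter is at most
$3\Omega^2$, and the new design matrix is
$W=H^{1/2}W_0H^{1/2}\succeq\Omega^2I$. From now on we use the new variables.

\emph{Noisy copies.} Let $\ell=\lceil4\ell_n\rceil$ and
$n_0=\lfloor N/(28n(\ell+1)^2)\rfloor$. For a suitable $C_0$ we have $n_0\ge1$.
Write each $a_i$ as a difference of two points of $\Z$, and query both points
$n_0$ times. The difference of the two mean replies is $Ja_i+\epsilon_i$. Given
the earlier calls, the errors $\epsilon_i$ are uncorrelated and satisfy
$\E\norm{\epsilon_i}^2\le2\sigma^2/n_0$. Hence
\[
\sum_i(Ja_i+\epsilon_i)a_i^\top W^{-1}=J+\Xi,\qquad
\E[\Xi^\top\Xi]\preceq\frac{2\sigma^2}{n_0}W^{-1}\preceq\tau^2I,\qquad
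\tau^2:=\frac{2\sigma^2}{n_0\Omega^2}.
\]
Form $(\ell+1)^2$ such copies from consecutive blocks of calls. This takes
$4nn_0(\ell+1)^2\le N/7$ calls, and
$\tau\le C\ell(\sigma/\Omega)\sqrt{n/N}$.

\emph{Estimate.} Multiply the copies by $\Sigma$ and apply
Lemma~\ref{lem:estimate} with $A=\Sigma J$. Put
$\hJ=\Sigma\widehat A+\alpha I$, where $\alpha\ge0$ is the smallest number that
makes $\hJ$ monotone. Since $J$ is monotone, $\alpha\le\norm{\widehat A-A}$, and
so $\norm{\hJ-J}\le2\norm{\widehat A-A}$. With $\Delta=32\ell\tau$,
\[
\E\big(\norm{\hJ-J}-\Delta\big)_+\le\frac{2\tau\sqrt\ell}n
\le\frac{C\ell^{3/2}}{\sqrt n}\cdot\frac\sigma{\Omega\sqrt N}
\le\frac{C\sigma}{\Omega\sqrt N}.\qedhere
\]
\end{proof}

\begin{rem}[Operators without saddle structure]
\label{rem:iso}
Suppose that every oracle error has conditional covariance at most
$(\sigma^2/n)I$. Then Theorem~\ref{thm:upper} holds, with other constants, for
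every monotone affine operator on every compact convex set. Indeed, carry out
the design step for $\Z$ as a single factor. The copies now also satisfy
$\E[\Xi\Xi^\top]\preceq\frac{2\sigma^2}{nn_0}\tr(W^{-1})I\preceq\tau^2I$.
Lemma~\ref{lem:estimate} therefore applies in dimension $2n$ to the symmetric
matrix $\big(\begin{smallmatrix}0&J\\J^\top&0\end{smallmatrix}\big)$ and the
corresponding dilations of the copies.
\end{rem}

\subsection{Proof of Proposition~\ref{prop:model}}

\paragraph{Inner loop.}
Fix an outer iteration and write $z=z_t$, $y=y_t$, $\xi=g_t-G(z)$, and
$E=J-\hJ$. Then $\E\norm\xi^2\le v$. Put $s_i=w_i-z$, and let $e_i$ and $e_i'$ be
the errors of $\hat h(x_i-z)$ and $\hat h(s_i)$. They are martingale
differences, with conditional variances at most $\nu^2\norm{x_i-z}^2$ and
$\nu^2\norm{s_i}^2$. In case~(a) we have $e_0=0$. There the point $x_1$ is never
used, so for the analysis we define it with $e_0'=0$. We claim that
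\begin{equation}
\label{eq:inner}
\delta_t:=\sup_{u\in\Z}\big[\inner{G(y)}{y-u}-2\mu\norm{u-z}^2\big]
\quad\text{satisfies}\quad
\E\,\delta_t\le\chi D^2+\frac{5v}{4\mu}.
\end{equation}

The vector used to compute $x_{i+1}$ is $d_i=G(w_i)+\xi+\mu s_i+e_i'$. It differs
from the vector used to compute $w_i$ by $E(w_i-x_i)+e_i'-e_i$. Adding the two
projection inequalities gives, for every $u\in\Z$,
\begin{align*}
\gamma\inner{d_i}{w_i-u}
&\le\tfrac12\norm{x_i-u}^2-\tfrac12\norm{x_{i+1}-u}^2
-\tfrac12\norm{w_i-x_i}^2-\tfrac12\norm{w_i-x_{i+1}}^2\\
&\quad+\gamma\inner{E(w_i-x_i)+e_i'-e_i}{w_i-x_{i+1}}.
\end{align*}
We have $\norm E\le\Delta+\chi$ and $\gamma\Delta\le1/2$. By Young's inequality,
the last inner-product term is at most
\[
\tfrac14\norm{w_i-x_i}^2+\tfrac12\norm{w_i-x_{i+1}}^2
+\gamma\chi D^2+\gamma^2\norm{e_i'-e_i}^2.
\]
Sum over $i$ and divide by $\gamma k=2/\mu$. This gives
\begin{equation}
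\label{eq:inner-sum}
\frac1k\sum_i\inner{d_i}{w_i-u}\le\frac\mu4\norm{u-z}^2+\chi D^2
+\frac1k\sum_i\varrho_i,
\end{equation}
where $\varrho_i:=\gamma\norm{e_i'-e_i}^2-\norm{w_i-x_i}^2/(4\gamma)$. The
errors are orthogonal in mean square, so
$\E\norm{e_i'-e_i}^2\le\nu^2\E(3\norm{s_i}^2+2\norm{w_i-x_i}^2)$. Since
$\gamma\nu\le1/3$, it follows that $\E\varrho_i\le3\gamma\nu^2\E\norm{s_i}^2$.

We now bound the left side of \eqref{eq:inner-sum} from below. The function
$x\mapsto\inner{G(x)}{x-u}$ is convex because $J$ is monotone. With
$\bar e=k^{-1}\sum_ie_i'$, we also have
\begin{align*}
\mu\inner{s_i}{w_i-u}&\ge\tfrac\mu2\norm{s_i}^2-\tfrac\mu2\norm{u-z}^2,\\
\inner\xi{w_i-u}&\ge-\tfrac\mu4\norm{s_i}^2-\mu\norm{u-z}^2
-\tfrac5{4\mu}\norm\xi^2,\\
\frac1k\sum_i\inner{e_i'}{w_i-u}&\ge\frac1k\sum_i\inner{e_i'}{s_i}
-\tfrac\mu4\norm{u-z}^2-\tfrac1\mu\norm{\bar e}^2.
\end{align*}
Together with \eqref{eq:inner-sum}, the coefficients of $\norm{u-z}^2$ add up to
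$2\mu$. Therefore
\[
\delta_t\le\chi D^2+\frac{5\norm\xi^2}{4\mu}+\frac{\norm{\bar e}^2}\mu
+\frac1k\sum_i\Big(\varrho_i-\inner{e_i'}{s_i}-\frac\mu4\norm{s_i}^2\Big).
\]
Put $\bar s^2=k^{-1}\sum_i\E\norm{s_i}^2$. Then $\E\inner{e_i'}{s_i}=0$ and
$\E\norm{\bar e}^2\le\nu^2\bar s^2/k$. After taking expectations, the
coefficient of $\bar s^2$ is at most $7\nu^2/(k\mu)-\mu/4$. This is negative
because $\mu\ge6\nu/\sqrt k$, and \eqref{eq:inner} follows.

\paragraph{Outer loop.}
Put $\xi_t'=g_t'-G(y_t)$. The definition of $\delta_t$ gives
$\inner{G(y_t)}{y_t-z_{t+1}}\le\delta_t+2\mu\norm{z_{t+1}-z_t}^2$. The projection
step gives, for every $u\in\Z$,
\[
\inner{G(y_t)+\xi_t'}{z_{t+1}-u}
\le4\mu\big(\norm{z_t-u}^2-\norm{z_{t+1}-u}^2-\norm{z_{t+1}-z_t}^2\big).
\]
Add the two bounds and use
$\inner{\xi_t'}{z_t-z_{t+1}}\le2\mu\norm{z_{t+1}-z_t}^2+\norm{\xi_t'}^2/(8\mu)$.
By monotonicity,
\[
\inner{G(u)}{y_t-u}\le\delta_t+4\mu\big(\norm{z_t-u}^2-\norm{z_{t+1}-u}^2\big)
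+\inner{\xi_t'}{u-z_t}+\frac{\norm{\xi_t'}^2}{8\mu}.
\]
The $\xi_t'$ are martingale differences with second moments at most $v$. Hence
\[
\E\sup_{u\in\Z}\sum_t\inner{\xi_t'}{u-z_t}
=\E\sup_{u\in\Z}\Big\langle\sum_t\xi_t',\,u-z_0\Big\rangle\le D\sqrt{Tv}.
\]
Average over $t$, take the supremum over $u$, and apply \eqref{eq:inner}:
\[
\E\Gap_\Z(\hz)\le\chi D^2+\frac{4\mu D^2}T+\frac{11v}{8\mu}+D\sqrt{\frac vT}.
\]
Substituting the value of $\mu$ completes the proof. \qed

\small
\begin{thebibliography}{99}

\bibitem{Korpelevich} G.~M. Korpelevich. The extragradient method for finding
saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12,
1976.

\bibitem{Nemirovski} A.~Nemirovski. Prox-method with rate of convergence
$O(1/t)$ for variational inequalities with Lipschitz continuous monotone
operators and smooth convex-concave saddle point problems. \emph{SIAM J.
Optim.}, 15, 2004.

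\bibitem{JNT} A.~Juditsky, A.~Nemirovski, and C.~Tauvel. Solving variational
inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems},
1, 2011.

\bibitem{WBSS} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max
complexity of distributed stochastic convex optimization with intermittent
communication. \emph{COLT}, 2021.

\bibitem{DNG} D.~M. Dvinskikh, K.~A. Novoselov, and A.~V. Gasnikov. Federated
affine variational inequalities: exact averaging and complexity limits.
arXiv:2611.02598, 2026.

\bibitem{NDDG} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. Optimal
rates for federated variational inequalities under different relaxations of
bounded variance assumption. arXiv:2610.12641, 2026.

\bibitem{WoodworthLocal} B.~Woodworth, K.~K. Patel, S.~Stich, Z.~Dai,
B.~Bullins, B.~McMahan, O.~Shamir, and N.~Srebro. Is local SGD better than
minibatch SGD? \emph{ICML}, 2020.

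\bibitem{WangKale} G.~Wang and S.~Kale. Faster rates for federated variational
inequalities. arXiv:2602.09164, 2026.

\bibitem{DANE} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient
distributed optimization using an approximate Newton-type method. \emph{ICML},
2014.

\bibitem{BSRG} A.~Beznosikov, G.~Scutari, A.~Rogozin, and A.~Gasnikov.
Distributed saddle-point problems under similarity. arXiv:2107.10706, 2021.

\bibitem{CJST} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Variance reduction
for matrix games. \emph{NeurIPS}, 2019.

\bibitem{Bullins} B.~Bullins, K.~K. Patel, O.~Shamir, N.~Srebro, and
B.~Woodworth. A stochastic Newton algorithm for distributed convex optimization.
\emph{NeurIPS}, 2021.

\bibitem{HazanKarnin} E.~Hazan and Z.~Karnin. Volumetric spanners: an efficient
exploration basis for learning. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem{BMV} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for
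volumetric spanners and applications. \emph{NeurIPS}, 2023.

\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via
quantum channels. \emph{IEEE Trans. Inform. Theory}, 48, 2002.

\bibitem{Minsker} S.~Minsker. Sub-Gaussian estimators of the mean of a random
matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46, 2018.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The
gradient complexity of linear regression. \emph{COLT}, 2020.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector
complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{Chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query
lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.

\bibitem{Shamir} O.~Shamir. A simple complexity lower bound for solving $Ax=b$.
arXiv:2609.10874, 2026.

\bibitem{CEMMU} C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and
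J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

\bibitem{Dogariu} E.~Dogariu. Sharp lower bounds for parallel log-concave
sampling. arXiv:2611.15849, 2026.

\bibitem{ACDFSW} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro,
and B.~Woodworth. Lower bounds for non-convex stochastic optimization.
\emph{Math. Program.}, 199, 2023.

\bibitem{NagyFoias} B.~Sz.-Nagy and C.~Foias. \emph{Harmonic Analysis of
Operators on Hilbert Space}. North-Holland, 1970.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
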